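# THE LIMITS OF MYOPIC PLAY IN THE TWO-ARMED BANDIT PROBLEM WITH STOPPING OR A CHOICE OF TESTS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Feldman showed that, when two known densities are attached to two arms in unknown order, the expected number of trials on the wrong arm is minimized by always using the arm more likely to be correct. We determine how much of this survives if the statistician may also stop and select an arm, paying $C$ for a wrong selection. A Bayes procedure may then have to use the less likely arm against arbitrarily long odds. Over all problems with at most $m$ possible outcomes per trial, the longest such odds are asymptotic to $(e-1)m$. Over all problems in which $C$ times the variation distance between the densities is at most $z$, they are asymptotic to $\log z$. If there is no stopping, but each of $N$ trials offers the same finite choice of tests with at most $m$ outcomes, the longest odds are of order $\min(m,\log N)$ for $m\ge3$ and large $N$. Two tests suffice to attain this order.

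**1. Introduction.** Exactly one of two arms $A$, $B$ is correct. A *test* is a pair $(p_1,p_2)$ of distinct probability densities with respect to a measure $\lambda$. It yields an observation with density $p_1$ on the correct arm and $p_2$ on the wrong one, independently from trial to trial. Each trial on the wrong arm costs 1. We write $\xi$ for the prior probability that $A$ is correct, $r=\xi/(1-\xi)$ for the odds, and

$$\tau=\int(p_1-p_2)^+\,d\lambda,\qquad \rho=\int(p_1p_2)^{1/2}\,d\lambda<1 .$$

With one test and a prescribed number of trials, Feldman [3] proved that it is optimal to use $A$ when the current odds exceed 1 and $B$ when they are below 1. Rodman [10] extended this to many arms, and Chen, Lin and Zhang [2] to general utilities. Kelley [6] and Keener [5] treated asymmetric hypotheses. We keep Feldman's symmetry and his loss, and consider two other changes.

(S) There is one test and no limit on the number of trials. At any stage the statistician may stop and select an arm, paying $C\ge1$ if it is wrong. A procedure that never stops pays only for its trials.

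(T) There are $N\le\infty$ trials and no stopping. At each trial the statistician chooses an arm and a test from a fixed finite list, which is the same for both arms.

Condition (S) is a two-point Bayes version of the problem of selecting the better treatment while giving the worse one to few patients; see Robbins and Siegmund [9] and Louis [8].

Call $r>1$ a *reversal* for a problem if, at odds $r$ in favor of $A$, some Bayes procedure begins with a trial on $B$. Call it a *strict reversal* if every Bayes procedure does. Beyond the supremum of the reversals, any trial that is made should follow Feldman's rule. Put $L=C$ under (S) and $L=N$ under (T). Comparison with an immediate commitment to $A$ shows that a reversal cannot exceed $L$. We prove the following.

(a) Under either condition, a reversal is at most $Q+O((Q\log Q)^{1/2})$ as $Q\to\infty$, where $Q=\min\{(e-1)m,\ 1+\log^+(L\tau)\}$. Here $m$ is the number of outcomes, and $\tau$ the variation distance, of the test used on $B$ (Section 2).

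(b) Under (S), both leading constants, $e-1$ and $1$, are best possible (Section 3).

(c) Under (T), two tests suffice for strict reversals of order $\min(m,\log N)$ when $m\ge3$ and $N$ is large. The constant $e-1$ is again best possible if $N$ is unrestricted (Section 4).

Thus Feldman's theorem does not extend to either setting, even if one asks for it only when $\xi$ exceeds some fixed number close to 1.

It is known that index rules need further hypotheses when arms carry a stopping option or additional controls (Glazebrook [4], Whittle [12]). The mechanism closest to ours appears in Che and Mierendorff [1]. With two equally costly Poisson sources, they find it optimal near a stopping boundary to seek rare evidence against the favored decision. In our problem a trial on $B$ costs $r$ times as much as one on $A$, and the question is how large a difference in cost such evidence can repay. We know of no earlier bound like (a), and of no earlier example with unbounded reversals.

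**2. A bound on reversals.** As in [10], it is convenient to give the two hypotheses unnormalized weights $a,b\ge0$. For a given test put

$$\mathcal AV(a,b)=\int V(ap_1,bp_2)\,d\lambda,\qquad \mathcal BV(a,b)=\int V(ap_2,bp_1)\,d\lambda .$$

Let $V_0=0$ and

$$V_N=\min\{\,C\min(a,b),\quad b+\mathcal AV_{N-1},\quad a+\mathcal BV_{N-1}\,\}. \tag{1}$$

Under (T) the first entry is omitted and the minimum extends over all tests. Under (S) we take $N=\infty$.

We use a standard result for nonnegative losses and finitely many actions [11]. The limit $V_\infty=\lim V_N$ is the minimum risk with unlimited trials, and it satisfies (1) with $V_\infty$ on both sides. For $N\le\infty$, a first step belongs to a Bayes procedure exactly when it attains the minimum in (1).

PROPERTIES OF $V_N$. Each $V_N$ is symmetric, concave, homogeneous of degree one, and nondecreasing in $a$ and $b$. For any available test,

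$$V_{N-1}\le V_N,\qquad V_N\le L\min(a,b),\qquad V_N\le\frac{(ab)^{1/2}}{1-\rho}. \tag{2}$$

All of these follow by induction. Jensen's inequality gives $\mathcal AV_N\le V_N$ and $\mathcal BV_N\le V_N$. The last bound in (2) uses Feldman's observation [3, Section 3] that both operators multiply $(ab)^{1/2}$ by $\rho$.

Fix an available test. For $v\ge0$ define

$$g(v)=\int(p_1-e^vp_2)^+\,d\lambda,\qquad h(v)=\int(p_2-e^vp_1)^+\,d\lambda . \tag{3}$$

These functions are continuous and nonincreasing, with $g(0)=h(0)=\tau$. Let $V=V_{N-1}$, meaning $V_\infty$ if $N=\infty$. The reductions in future risk produced by one trial at log odds $x$ are

$$G_A(x)=(V-\mathcal AV)(e^x,1),\qquad G_B(x)=(V-\mathcal BV)(e^x,1).$$

The first lemma uses the familiar expression of a concave function as a mixture of testing risks (see, e.g., [7]).

LEMMA 2.1. *There is a measure $w$ on the line, of total mass at most $L$, such that*

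$$\begin{aligned}
G_A(x)&=\int_{y\le x}h(x-y)\,dw(y)+\int_{y>x}e^{x-y}g(y-x)\,dw(y),\\
G_B(x)&=\int_{y\le x}g(x-y)\,dw(y)+\int_{y>x}e^{x-y}h(y-x)\,dw(y).
\end{aligned}\tag{4}$$

*In each line an atom at $y=x$ may be assigned to either integral. Moreover*

$$G_A(x)\le1\ \text{ for every real }x,\qquad G_B(0)\le1. \tag{5}$$

PROOF. The function $f(a)=V(a,1)$ is concave and nondecreasing. By (2), $f(0+)=0$ and $f(a)/a\to0$ as $a\to\infty$. Hence $f(a)=\int\min(a,k)\,d\nu(k)$, where $\nu=-f''$ is a measure on $(0,\infty)$. Let $w$ be the image of $k\,d\nu(k)$ under $y=\log k$. By homogeneity,

$$V(a,b)=\int\min(ae^{-y},b)\,dw(y),$$

and the mass of $w$ is $f(\infty)\le L$. Now

$$\min(e^u,1)-\int\min(e^up_1,p_2)\,d\lambda$$

equals $h(u)$ for $u\ge0$ and $e^ug(-u)$ for $u\le0$. Taking $u=x-y$ and integrating gives the formula for $G_A$. Exchanging $p_1$ and $p_2$ gives the one for $G_B$. Finally, $V\le V_N\le\min(b+\mathcal AV,\ a+\mathcal BV)$, which gives (5). ∎

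Apart from exponential factors, the two kernels in (4) are reflections of each other. Our task is to bound the integral of the reflected kernel, knowing that every translate of the original has integral at most 1. The next lemma does this for a triangular kernel.

LEMMA 2.2. *Let $\omega$ be a finite measure on $[0,1]$ such that $\int_{[0,v]}(1-v+u)\,d\omega(u)\le1$ for all $v\in[0,1]$. Then $\int(1-u)\,d\omega(u)\le e-1$.*

PROOF. Put $F(v)=\int_{[0,v]}(v-u)\,d\omega(u)$. Then $F$ is absolutely continuous, $F(0)=0$, and $F'(v)=\omega[0,v]$ almost everywhere. The hypothesis says that $F'-F\le1$. Hence $F(1)\le e-1$. ∎

THEOREM 2.1. *Under* (S) *or* (T), *suppose that a Bayes procedure at odds $r>1$ begins by applying to $B$ a test with $m\le\infty$ outcomes and variation distance $\tau$. Put*

$$Q=\min\{(e-1)m,\ 1+\log^+(L\tau)\}.$$

*Then for every $\varepsilon\in(0,1]$,*

$$r\le e^{2\varepsilon}Q+12(1+\log r)/\varepsilon. \tag{6}$$

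*Consequently $r\le100Q$, and $r\le Q+O((Q\log Q)^{1/2})$ as $Q\to\infty$, with an absolute implied constant.*

PROOF. Let $x=\log r$. The trial on $B$ is at least as good as the same test on $A$, so $r-G_B(x)\le1-G_A(x)$. Therefore

$$r\le1+G_B(x).$$

Split each integral in (3) into the part where $e^{-\varepsilon}p_2\le p_1\le e^\varepsilon p_2$ and the remainder. Write $g=g_0+g_1$ and $h=h_0+h_1$ accordingly.

We first bound the contribution of $g_1$ and $h_1$ to $G_B(x)$. If $p_1>e^\varepsilon p_2$, then $p_1-e^vp_2$ is concave in $v$ and positive at $v=\varepsilon$. Thus $g_1(v)\ge g_1(0)/2$ for $v\le\varepsilon/2$, and likewise for $h_1$. Let $I$ be a closed interval of length $\varepsilon/2$. Applying $G_A\le1$ at its left and right endpoints gives, respectively,

$$g_1(0)\,w(I)\le2e^{1/2}<4,\qquad h_1(0)\,w(I)\le2.$$

It follows that the range $0<y\le x$ contributes at most $4(1+2x/\varepsilon)$. The range $y>x$ contributes at most $2\sum_{j\ge0}e^{-j\varepsilon/2}\le2+4/\varepsilon$. The range $y\le0$ contributes at most $\int_{y\le0}g(-y)\,dw\le G_B(0)\le1$. Adding these, we obtain

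$$r\le\Gamma+\frac{12(1+x)}{\varepsilon},\qquad
\Gamma=\int_{y\le x}g_0(x-y)\,dw+\int_{y>x}h_0(y-x)\,dw. \tag{7}$$

We bound $\Gamma$ in two ways. For $z>0$ write $\{g_0>z\}=[0,\alpha)$ and $\{h_0>z\}=[0,\beta)$, where $0\le\alpha,\beta\le\varepsilon$. The integrand of $G_A(t)$ exceeds $ze^{-\varepsilon}$ on $(t-\beta,t+\alpha)$. By (5), every open interval of length $\alpha+\beta$ therefore has $w$-measure at most $e^\varepsilon/z$.

The integrand of $\Gamma$ exceeds $z$ precisely on $(x-\alpha,x]\cup(x,x+\beta)$. Every compact subset of this set lies in an open interval of length $\alpha+\beta$, so the set has measure at most $\min(L,e^\varepsilon/z)$. Since the integrand is at most $\tau$,

$$\Gamma\le\int_0^\tau\min(L,e^\varepsilon/z)\,dz\le e^\varepsilon\,[1+\log^+(L\tau)]. \tag{8}$$

Now let $m$ be finite, and take $\lambda$ to be counting measure. Consider one outcome with $0<\ell=\log(p_1/p_2)\le\varepsilon$, and put $\Delta=p_1-p_2$. Its term in $g_0$ vanishes for $v\ge\ell$. For $0\le v\le\ell$,

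$$\Delta(1-v/\ell)\le p_1-e^vp_2\le e^\varepsilon\Delta(1-v/\ell). \tag{9}$$

The left inequality is concavity. The right one follows from $1-e^{v-\ell}\le\ell-v$ and $\Delta\ge p_1\ell e^{-\ell}$.

Let $\omega$ be the image of $e^{-\varepsilon}\Delta\,w$, restricted to $[x-\ell,x]$, under $u=(x-y)/\ell$. By (9), the inequalities $G_A(x-\ell v)\le1$ imply the hypothesis of Lemma 2.2. That lemma and the right side of (9) show that this outcome contributes at most $e^{2\varepsilon}(e-1)$ to $\Gamma$.

An outcome with $0<\ell=\log(p_2/p_1)\le\varepsilon$ is treated in the same way, using $u=(y-x)/\ell$ and $G_A(x+\ell v)\le1$. Outcomes with $p_1=p_2$ contribute nothing. Hence $\Gamma\le e^{2\varepsilon}(e-1)m$. Together with (7) and (8), this proves (6).

Take $\varepsilon=1$ in (6) and use $12\log r\le r/2+27$ and $Q\ge1$. This gives $r\le100Q$. The last assertion then follows on taking $\varepsilon=(Q^{-1}\log Q)^{1/2}$. ∎

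**3. Reversals under condition (S).** We begin with a binomial case in which the cost of myopic allocation is easily computed.

EXAMPLE. Let the success probability be $p$ on the correct arm and $0$ on the wrong one. Take $C=2/p$ and $a=b=1$. A success reveals the truth, and until one occurs a myopic procedure uses each arm once in every pair of trials. The least risk $v$ attainable with myopic allocation and arbitrary stopping therefore satisfies

$$v=\min\{C,\ 1+(1-p)C,\ 2-p+(1-p)v\},$$

so that $v=2/p-1$. Another procedure uses only $B$, and stops at the first success or after $k$ failures. Its risk is $k+C(1-p)^k$. With $k\sim p^{-1}\log2$, the ratio of the first risk to the second tends to $2/(1+\log2)\approx1.18$ as $p\to0$.

To obtain reversals at long odds, we place rare favorable outcomes on many different scales. Fix integers $n\ge1$ and $M\ge2$, and a real number $s$ with $1<s\le M$. For $1\le i\le n$ put

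$$k_i=M^{2i},\qquad\delta=\frac1{Mk_n},\qquad\theta_i=\frac{s^{-i}}{Z},\qquad
Z=\sum_{i=1}^n\frac{s^{-i}}{k_i}\sum_{l=1}^{k_i}e^{l\delta}.$$

Let $q_i=q_0\theta_i/k_i$, where $q_0$ is chosen so that $q_0+\dots+q_n=1$. Define a test with outcomes $0,1,\dots,n$ by

$$p_2(i)=q_i\ \ (0\le i\le n),\qquad p_1(0)=q_0e^{-\delta},\qquad p_1(i)=q_ie^{k_i\delta}\ \ (1\le i\le n). \tag{10}$$

The definition of $Z$ gives $\sum_{i\ge1}q_i(e^{k_i\delta}-1)=q_0(1-e^{-\delta})$, so $p_1$ is a probability distribution.

We have $\sum\theta_i<1$, $q_0\ge\frac12$ and $Z\le2/(s-1)$. Also $\tau=q_0(1-e^{-\delta})$. Keeping only outcome $n$ in $1-\rho=\frac12\sum(p_1^{1/2}-p_2^{1/2})^2$, we find

$$\tau\le q_0\delta,\qquad1-\rho\ge\frac{q_n(k_n\delta)^2}{8}\ge\frac{q_0\delta(s-1)}{16Ms^n}. \tag{11}$$

Let $Y_0,Y_1,\dots$ be independent copies of the following variable. With probability $\theta_i$ it has *type* $i$ and is uniform on $\{1,\dots,k_i\}$. With the remaining probability it is infinite. Put

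$$\gamma=e^{1-1/s}-1-\frac{13}{M-1}.$$

LEMMA 3.1. $\displaystyle\sum_{\nu\ge0}P[\,Y_1+\dots+Y_\nu+2\le Y_0<\infty\,]\ge n\gamma .$

PROOF. We show that each possible type $i$ of $Y_0$ contributes at least $\gamma$. Write $k=k_i$ and

$$\kappa=\sum_{j<i}\theta_j,\qquad\mu=E[Y_1;\ Y_1\text{ has type}<i],\qquad\sigma=\frac{\theta_i}{1-\kappa}\le1.$$

Retain only the cases in which $Y_1,\dots,Y_\nu$ consist of $l-1$ variables of type $i$ and $j$ variables of lower type, where $l\ge1$ and $j\ge0$. Let $F$ be the sum of those of lower type. Given the types and $F$, counting partial sums shows that the required inequality has probability

$$k^{-l}\binom{k-F-1}{l}\ \ge\ \frac1{l!}\Big(1-\frac{l(F+l)}{k}\Big),$$

where the binomial coefficient is zero if $k-F-1<l$.

For given $l$ and $j$, these arrangements of types, including that of $Y_0$, have total probability $\binom{j+l-1}{j}\theta_i^l\kappa^j$. The expectation of $F$ over them is $\binom{j+l-1}{j}\theta_i^l\,j\kappa^{j-1}\mu$. Summed over $j$, these two quantities are $\sigma^l$ and $l\sigma^l\mu/(1-\kappa)$. Since $1-\kappa\ge\theta_i$ and $\sum l^2/l!=2e$, the contribution of type $i$ is at least

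$$\sum_{l\ge1}\frac{\sigma^l}{l!}\Big[1-\frac{l^2}{k}\Big(1+\frac{\mu}{1-\kappa}\Big)\Big]
\ \ge\ e^\sigma-1-2e\Big(\frac1k+\frac{\mu}{\theta_ik}\Big). \tag{12}$$

The numbers $\theta_jk_j$ increase with ratio $M^2/s\ge M$. Hence $\mu\le\theta_ik/(M-1)$, and

$$P[Y_1=\infty]\le\sum_j\theta_j(e^{k_j\delta}-1)\le2\delta\sum_j\theta_jk_j\le\frac{2\theta_n}{M-1}.$$

It follows that $1/\sigma\le s/(s-1)+2/(M-1)$, and so $\sigma\ge1-1/s-2/(M-1)$. Finally, $1/k\le M^{-2}\le1/(4(M-1))$. The right side of (12) is therefore at least $e^{1-1/s}-1-4.5e/(M-1)$, which exceeds $\gamma$. ∎

The next lemma produces a reversal without solving (1). We choose $C$ to put the stopping boundary at prescribed odds. If $A$ were optimal throughout a short range below that boundary, a trial on $B$ at the boundary would be better than stopping.

LEMMA 3.2. *Let $0<\eta<1$ and $e^{1/M}\le r<(1-\eta)n\gamma$. For the test* (10) *under* (S) *there are a penalty $C\in[1,\ r^{1/2}/(1-\rho)]$ and odds $r'\in(re^{-1/M},r)$ such that $V=V_\infty$ satisfies*

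$$1+\mathcal AV(r',1)>V(r',1)+\eta,\qquad C\ge V(r',1)+\delta/2. \tag{13}$$

*In particular, $r'$ is a strict reversal.*

PROOF. Let

$$J(a)=\min\{1+\mathcal AV(a,1),\ a+\mathcal BV(a,1)\}.$$

This function is concave and nondecreasing, and $V(a,1)=\min(C,J(a))$ for $a\ge1$.

Increasing $C$ by a given factor increases $V$ by at most that factor, so $J(r)$ is continuous in $C$. When $C=1$ we have $J(r)\ge C$. When $C>r^{1/2}/(1-\rho)$, (2) forces $J(r)<C$. We may therefore choose $C$ in the stated range with $J(r)=C$. Then $V(a,1)=C$ for all $a\ge r$.

At $a=re^\delta$ the first entry of $J$ equals $1+C$, and the second is at least $C+r(e^\delta-1)$. Thus $J(re^\delta)\ge C+\delta$. By concavity,

$$V(re^{-\delta},1)\le J(re^{-\delta})\le C-\delta e^{-\delta}\le C-\delta/2.$$

The second inequality in (13) therefore holds at all the points $r_j=re^{-j\delta}$ with $j\ge1$.

Suppose that the first inequality in (13) fails at every $r_j$ with $1\le j<k_n$. For all integers $j$ put

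$$\phi_j=C-V(r_j,1),\qquad D_j=\phi_{j+1}-\phi_j.$$

Then $\phi_j=0$ for $j\le0$, and $D_j\ge0$. By (10) and homogeneity,

$$\mathcal AV(r_j,1)=q_0V(r_{j+1},1)+\sum_{i\ge1}q_iV(r_{j-k_i},1).$$

Our supposition thus reads

$$q_0D_j\ge1-\eta+\sum_{i\ge1}q_i(D_{j-1}+\dots+D_{j-k_i})=1-\eta+\sum_{l\ge1}f_l\,q_0D_{j-l} \tag{14}$$

for $1\le j<k_n$, where $f_l=\sum_{i:\,k_i\ge l}q_i/q_0=P[Y_1=l]$.

Let $H(t)=\sum_{\nu\ge0}P[Y_1+\dots+Y_\nu\le t]$. This function vanishes for $t<0$ and satisfies $H(t)=1+\sum_lf_lH(t-l)$ for $t\ge0$. Induction in (14) gives

$$q_0D_j\ge(1-\eta)H(j-1)\qquad(j<k_n).$$

Now consider a trial on $B$ at odds $r$. Its risk cannot be less than $V(r,1)=C$, so

$$C\le r+\mathcal BV(r,1)=r+C-\sum_{i\ge1}p_1(i)\,\phi_{k_i}.$$

Since $p_1(i)\ge q_i$ for $i\ge1$, we conclude from Lemma 3.1 that

$$r\ge\sum_{i\ge1}q_i\phi_{k_i}=\sum_{l\ge1}f_l\,q_0D_{l-1}\ge(1-\eta)\sum_{l\ge1}f_lH(l-2)\ge(1-\eta)n\gamma.$$

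This contradicts the choice of $r$. Hence (13) holds at some $r'=r_j$ with $1\le j<k_n$, and $r'>re^{-1/M}\ge1$. At these odds neither stopping nor a trial on $A$ attains the minimum in (1). ∎

Let $K_m$ be the supremum of the reversals over all problems (S) whose test has at most $m$ outcomes. Let $K(z)$ be the supremum over all problems (S) with $C\tau\le z$.

THEOREM 3.1.

(a) *For every $m\ge2$,*

$$(e-1)(m-1)\le K_m\le(e-1)m+O\big((m\log m)^{1/2}\big).$$

(b) *As $z\to\infty$, $K(z)/\log z\to1$.*

(c) *For every $n\ge2$, some problem* (S) *with $n+1$ outcomes and $C\le25^{4n+2}$ has a strict reversal greater than $0.96\,n$.*

*Parts* (a) *and* (b) *remain true if only strict reversals are counted.*

PROOF. The upper bounds follow from Theorem 2.1.

For (a), take $n=m-1$ and $s=M$ in Lemma 3.2. Let $M\to\infty$, so that $\gamma\to e-1$, and let $\eta\to0$.

For (b), fix $s$ and $M$ with $\gamma>0$, fix $\eta<\frac12$, and take $r=(1-2\eta)n\gamma$ with $n$ large. By Lemma 3.2 and (11), there is a strict reversal exceeding $re^{-1/M}$ in a problem with

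$$C\tau\le\frac{16Mr^{1/2}s^n}{s-1}.$$

The largest $n$ for which the right side is at most $z$ is asymptotic to $\log z/\log s$. Hence

$$\liminf_{z\to\infty}\frac{K(z)}{\log z}\ge\frac{e^{-1/M}(1-2\eta)\gamma}{\log s}.$$

Letting $\eta\to0$ and $M\to\infty$ gives $(e^{1-1/s}-1)/\log s$, which tends to 1 as $s\downarrow1$.

For (c), take $s=M=25$, $\eta=1/20$ and $r=n$. Here $\gamma>1.07$, so Lemma 3.2 applies, and $e^{-1/25}>0.96$. By (11),

$$C\le\frac{n^{1/2}}{1-\rho}\le\tfrac43\,n^{1/2}\,25^{3n+2}\le25^{4n+2}. \tag{15}$$

This completes the proof. ∎

**4. The condition (T).** The option to stop can be imitated by a second test. This carries the examples over to a problem with a fixed number of trials and no loss other than Feldman's.

THEOREM 4.1. *For every $n\ge2$ there are two tests, with $n+1$ and at most three outcomes, and odds $r'>0.96\,n$, such that $r'$ is a strict reversal under* (T) *for every $N\ge25^{8n+4}$, including $N=\infty$. If $N$ is only required to be sufficiently large, then $0.96$ may be replaced by any constant less than $e-1$.*

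PROOF. Take the test (10), with $r$, $C$, $r'$ and $V$ as in Lemma 3.2. Add a test which, with probability $1/C$, reports whether the arm is correct, and otherwise returns a blank. For this second test,

$$\mathcal AV=\mathcal BV=(1-1/C)V.$$

The inequality $V\le\min(a,b)+(1-1/C)V$ is equivalent to $V\le C\min(a,b)$, and equality holds in one exactly when it holds in the other. Hence $V$ is also a fixed point of the recursion (1) for the two tests without stopping.

Let $U_N$ be the minimum risk for these two tests with $N$ trials, and put $\rho_*=\max(\rho,\,1-1/C)$. Each of the four operators multiplies $(ab)^{1/2}$ by at most $\rho_*$. Starting from $U_0=0$ and (2), induction gives

$$0\le V-U_N\le\frac{\rho_*^N(ab)^{1/2}}{1-\rho}.$$

Thus at $(r',1)$ each entry in the recursion for $U_N$ is no larger than the corresponding entry for $V$, and is smaller by at most $\rho_*^Nr^{1/2}/(1-\rho)$.

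In the recursion for $V$, the first test on $B$ attains $V(r',1)$. By (13), the first test on $A$ exceeds this value by more than $\eta$. The second test on $A$ exceeds it by

$$1-V(r',1)/C\ge\delta/(2C).$$

Therefore $r'$ is a strict reversal with $N$ trials whenever

$$\frac{\rho_*^N\,r^{1/2}}{1-\rho}<\min\Big(\eta,\ \frac{\delta}{2C}\Big). \tag{16}$$

This holds for all large $N$. With the parameters of Theorem 3.1(a), it proves the last assertion.

With the parameters of Theorem 3.1(c), put $\Lambda=25^{4n+2}$. By (15) and the definitions, each of $C$, $r^{1/2}/(1-\rho)$, $2/\delta$ and $1/\eta$ is at most $\Lambda$. The left side of (16) is then at most $\Lambda e^{-N/\Lambda}$, and the right side is at least $\Lambda^{-2}$. Hence $N\ge\Lambda^2$ suffices. ∎

For $m\ge3$ and $N\ge25^{20}$, consider all problems (T) with $N$ trials whose tests have at most $m$ outcomes. By Theorems 2.1 and 4.1, the supremum of their reversals lies between two absolute constant multiples of $\min(m,\log N)$.

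By symmetry, the examples require $A$ at odds $1/r'$ as well as $B$ at odds $r'$. So the weaker conclusion of [3, Section 5], that $A$ is used above some cutoff in $\xi$ and $B$ below it, also fails once a second test is available.

We have not determined the best constant in front of $\log N$, or in front of $\log C$ when $\tau$ is disregarded. Nor do we claim that the saving in risk is large in the examples with long odds.
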